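# Optimal Complexity of Interpolated Regularization Paths for Power and Logistic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe grid search covers a regularization path up to accuracy $\epsilon$ with order $1/\sqrt\epsilon$ solutions. We determine how far this count can be lowered when solutions may be combined linearly and nothing is assumed about the design. For the loss $\|y-X\beta\|_d^d$ and the penalty $\|\beta\|_q^q$, with $1<d,q<\infty$ and $(d,q)\ne(2,2)$, the worst-case complexity is $\Theta(\epsilon^{-1/(1+r)})$, where $r$ is the smallest of $d$, $q$ and their conjugate exponents. The lower bound concerns the dimension spanned by any family of $\epsilon$-solutions, so it applies to splines of every fixed degree and to basis expansions. The upper bound is attained by linear interpolation, with bisection driven by duality gaps. For ridge logistic regression, the rate $1/\sqrt\epsilon$ cannot be improved. With a ridge penalty, we also show that selecting a hyperparameter with validation accuracy $\epsilon_v$ takes $\Theta(\epsilon_v^{-2/(1+r)})$ deterministic calls to a solver.

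## 1 Introduction

Many estimators minimize a loss plus a penalty weighted by a hyperparameter $\lambda$. Tuning $\lambda$ requires solutions over a whole interval, and the main expense is the number of training problems solved. One would like to bound this number before seeing the design matrix.

A finite set containing an $\epsilon$-solution for every $\lambda$ has size of order $1/\sqrt\epsilon$ in the worst case (Giesen et al., 2012); see Mairal & Yu (2012) for the Lasso. Ndiaye et al. (2019) construct such sets from duality gaps and relate their size to the regularity of the loss. They announce $O(\epsilon^{-1/d})$ for uniformly convex losses of order $d$ and $O(\epsilon^{-1/2})$ for generalized self-concordant losses, their examples being the logistic loss and powers between 1 and 2. They also convert these grids into guarantees on the validation error.

Their paths are piecewise constant, and combining neighboring solutions costs almost nothing. Existing analyses do not determine what this gains in the worst case:

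- Zhu & Liu (2021) interpolate ridge-penalized paths linearly, but their bound remains $O(\epsilon^{-1/2})$ Newton steps.
- Liu & Grigas (2023) reach $O(\epsilon^{-1/4})$ steps, in terms of objective accuracy, with a trapezoid method. Their constants depend on strong convexity and on Lipschitz constants of higher derivatives, hence on the design.
- Dong et al. (2025) expand the path in a basis. Their fast rates assume a smooth path and have instance-dependent constants.

**Contributions.** We find the exact design-free complexity for power losses with power penalties, which include $\ell_d$ regression and bridge regression, and for ridge logistic regression. We construct instances whose approximate solutions must span a space of large dimension. We match this lower bound with a safe algorithm, up to constant factors in both the accuracy and the length of the parameter range. For every power model, interpolation improves the exponent $1/2$, however ill-conditioned the design is. For the logistic model it does not. Finally, we obtain matching bounds for hyperparameter selection on a fixed range. Table 1 lists special cases.

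| Loss | Penalty | Training path | Validation |
|---|---|---|---|
| power $d>2$ | ridge | $\epsilon^{-(d-1)/(2d-1)}$ | $\epsilon_v^{-(2d-2)/(2d-1)}$ |
| power $1<d<2$ | ridge | $\epsilon^{-1/(1+d)}$ | $\epsilon_v^{-2/(1+d)}$ |
| least squares | power $1<q<2$ | $\epsilon^{-1/(1+q)}$ | not treated |
| logistic | ridge | $\epsilon^{-1/2}$ | $\epsilon_v^{-1}$ |

*Table 1. Worst-case complexities. Each rate is both an upper and a lower bound.*

**Notation.** For $s\in(1,\infty)$, put $s'=s/(s-1)$, $\kappa_s=4/(ss')$ and
$$\varphi_s(a)=\operatorname{sign}(a)|a|^{s-1},\qquad W_s(a)=\operatorname{sign}(a)|a|^{s/2}.$$
These maps act entrywise on vectors. The Euclidean and operator norms are written $\|\cdot\|$, and $f^*$ is the convex conjugate of $f$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and $q$. They are absolute for the logistic model.

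## 2 Problem setup

For $X\in\mathbb R^{n\times p}$, let $\hat\beta(\lambda)$ be the unique minimizer of
$$P_\lambda(\beta)=f(X\beta)+\lambda\Omega(\beta),\qquad \Omega(\beta)=\tfrac1q\|\beta\|_q^q. \tag{1}$$
We study two models, each with an index $r$.

- **Power model:** $f(z)=\frac1d\|y-z\|_d^d$, with $d,q\in(1,\infty)$ not both equal to 2. Here $r=\min\{d,d',q,q'\}\in(1,2)$.
- **Logistic model:** $f(z)=\sum_i[\log(1+e^{z_i})-y_iz_i]$, with $y_i\in\{0,1\}$ and $q=2$. Here $r=1$.

We write $F=f(0)$, assume $F>0$, and take $\lambda_{\max}=2^L\lambda_{\min}$ for an integer $L\ge1$. An *$\epsilon$-solution* for $\lambda$ is a vector $\beta$ with $P_\lambda(\beta)\le\min P_\lambda+\epsilon$.

**Definition 1 (Interpolated $\epsilon$-path).** This is a continuous piecewise affine map $\bar\beta$ on $[\lambda_{\min},\lambda_{\max}]$ such that $\bar\beta(\lambda)$ is an $\epsilon$-solution for every $\lambda$. We denote by $T(H,L)$ the smallest number of knots that suffices at accuracy $\epsilon=F/H$ for every $n,p,X,y$.

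Accuracy is certified by the dual objective and the duality gap,
$$D_\lambda(\zeta)=-f^*(\zeta)-\lambda\Omega^*(-X^\top\zeta/\lambda),\qquad \mathcal G_\lambda(\beta,\zeta)=P_\lambda(\beta)-D_\lambda(\zeta).$$
The gap bounds the suboptimality of $\beta$. It vanishes at $(\hat\beta(\lambda),\hat\zeta(\lambda))$, where
$$\hat\zeta(\lambda)=\nabla f(X\hat\beta(\lambda)),\qquad -X^\top\hat\zeta(\lambda)=\lambda\varphi_q(\hat\beta(\lambda)). \tag{2}$$

## 3 Bounds and interpolated path

All proofs are in the Appendix.

### 3.1 Preliminary estimates

Replacing $(\beta,X,\lambda)$ by $(\lambda_0^{1/q}\beta,\lambda_0^{-1/q}X,\lambda/\lambda_0)$ preserves both objectives and maps $[\lambda_0,2\lambda_0]$ to $[1,2]$. We state three lemmas on this interval. Put $\Omega_\lambda=\Omega(\hat\beta(\lambda))$ and $A=\Omega_1$. For $\lambda<\mu$, with $\Delta$ denoting the increment from $\lambda$ to $\mu$, define the nonnegative quantities
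$$S_f(\lambda,\mu)=\langle X\Delta\hat\beta,\Delta\hat\zeta\rangle,\qquad S_\Omega(\lambda,\mu)=\langle\Delta\hat\beta,\Delta\varphi_q(\hat\beta)\rangle.$$
In the power model we follow the vector
$$\mathbf w(\lambda)=(\mathbf w_f,\mathbf w_\Omega)=\big(W_d(X\hat\beta(\lambda)-y),\,W_q(\hat\beta(\lambda))\big).$$
Each entry has an exponent $s\in\{d,q\}$, and we call it *nonlinear* if $s\ne2$.

**Lemma 1 (Variation along the path).** For $1\le\lambda<\mu\le2$,
$$S_f+\lambda S_\Omega\le(\mu-\lambda)(\Omega_\lambda-\Omega_\mu)\le S_f+\mu S_\Omega, \tag{3}$$
and $0\le\Omega_\lambda-\Omega_\mu\lesssim A(\mu-\lambda)$. In the power model, $\|\Delta\mathbf w\|^2\lesssim A(\mu-\lambda)^2$.

The main interpolation error comes from nonlinear entries that change by a large fraction of their size. For a Lipschitz function $w$, we measure this at scale $h>0$ by
$$R_h[w]=(w')^2\min\{1,(hw'/w)^2\},$$
with $R_h[w]=0$ where $w=0$.

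**Lemma 2 (Averaged increments).** In the power model, let $\alpha=r-1$. There is a function $k\ge0$ on $(0,\infty)$, with $\int_0^\infty\ell^2k(\ell)\,d\ell=1$ and $k(\ell)\lesssim\ell^{-3-\alpha}$, such that the following holds. Let $s\in\{d,q\}$ and $k_h(\ell)=h^{-3}k(\ell/h)$. If $a$ is a function on a compact interval $I$ and $w=W_s(a)$ is Lipschitz, then
$$\iint_{\lambda<\mu\text{ in }I}k_h(\mu-\lambda)\,\Delta a\,\Delta\varphi_s(a)\,d\lambda\,d\mu\le\kappa_s\int_I(w')^2-c\,\mathbf 1_{s\ne2}\int_IR_h[w].$$

Pointwise, the Stroock–Varopoulos inequality gives $\Delta a\,\Delta\varphi_s(a)\ge\kappa_s(\Delta w)^2$. Lemma 2 bounds an average in the other direction with the same constant. Its kernel depends on the exponents; compare Li & Sire (2021), who show that higher-order Stroock–Varopoulos inequalities fail for exponents near $1$ or $\infty$. Since the two ends of (3) nearly coincide, the negative term in Lemma 2 must be small along the path.

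**Lemma 3 (Roughness of the path).** In the power model, let $R_h$ be the sum of $R_h[w]$ over the nonlinear entries of $\mathbf w$. Then $\int_1^2R_h\lesssim Ah^{r-1}$.

### 3.2 Discretization strategy

Given primal/dual pairs at the endpoints of a cell $I$, interpolate both vectors affinely in $\lambda$ and set
$$\mathcal G(I)=\max_{\lambda\in I}\mathcal G_\lambda(\bar\beta(\lambda),\bar\zeta(\lambda)).$$
This is the maximum of an explicit function of one variable and needs no further training.

**Proposition 1 (Precision of a regular grid).** Divide $[\lambda_0,2\lambda_0]$ into $1/h$ equal cells, and let $A=\lambda_0\Omega(\hat\beta(\lambda_0))$. There are numbers $E_I\ge0$, determined by the exact path, with
$$\sum_IE_I\lesssim Ah^r,$$
such that $\mathcal G(I)\le C_1(\epsilon_c+E_I)$ whenever both endpoint pairs of $I$ have gap at most $\epsilon_c$.

**Algorithm 1 (`interpolated_path`).**

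> **Input:** tolerances $\epsilon_0,\dots,\epsilon_{L-1}$.
>
> 1. Start with the cells $O_t=[2^t\lambda_{\min},2^{t+1}\lambda_{\min}]$, for $0\le t<L$.
> 2. Solve (1) at each knot when it is created. A knot in $O_t$ is solved to gap at most $\epsilon_t/(2C_1)$.
> 3. While some cell $I\subset O_t$ has $\mathcal G(I)>\epsilon_t$, bisect it.
> 4. Return the interpolated path $\bar\beta$.

With $\epsilon_t\equiv\epsilon$, the output is an interpolated $\epsilon$-path by weak duality.

### 3.3 Complexity and order of the loss

**Lower bound.** Our obstruction does not depend on how a path is computed.

**Proposition 2 (Dimension of approximate paths).** For every $H\ge C$ there is an instance with the following property at accuracy $\epsilon=F/H$. Every linear subspace containing an $\epsilon$-solution for each $\lambda\in[\lambda_{\min},2\lambda_{\min}]$ has dimension at least
$$cH^{1/(1+r)}.$$
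If $q=2$, the same bound holds for every subspace within distance $\sqrt{\epsilon/\lambda_{\min}}$ of each $\hat\beta(\lambda)$ on this interval.

Thus any representation $\bar\beta(\lambda)=\sum_{j\le T}\phi_j(\lambda)b_j$ needs $T\gtrsim H^{1/(1+r)}$. This holds even if the scalar functions $\phi_j$ and the vectors $b_j$ are chosen with full knowledge of the data.

**Upper bound.** Affine pieces are enough to attain this order.

**Proposition 3 (Number of solves).** With $\epsilon_t\equiv\epsilon$, the number of problems solved by Algorithm 1 is at most
$$C\Big(L+L^{r/(1+r)}(F/\epsilon)^{1/(1+r)}\Big).$$

**Theorem 1 (Optimal complexity).** In both models, for all $L\ge1$ and $H\ge CL$,
$$T(H,L)\asymp L^{r/(1+r)}H^{1/(1+r)}.$$

### 3.4 Limits on previous bounds

The power loss with $d>2$ is the basic uniformly convex loss of order $d$. With a ridge penalty, its optimal exponent is $(d-1)/(2d-1)$, which increases with $d$. It exceeds $1/d$ once $d>(3+\sqrt5)/2$. In that range the rate $\epsilon^{-1/d}$ cannot hold uniformly over designs, even with interpolation. This does not contradict the formal Proposition 6 of Ndiaye et al. (2019). That statement also assumes uniform smoothness, and it uses the modulus of $f^*$, whose order is $d'$.

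For $d=4$ and $q=2$, the objective is a strongly convex polynomial and every path is analytic. The worst-case rate is nevertheless $\epsilon^{-3/7}$. Hence the design-dependent constants in faster interpolation and basis-expansion rates cannot be removed. As usual for a worst-case bound, the hard instance depends on $\epsilon$.

## 4 Validation path

Let $q=2$, so that $P_\lambda$ is $\lambda$-strongly convex. As in the regression case of Ndiaye et al. (2019), take $E_v(\beta)=\|y'-X'\beta\|$ for validation data $(X',y')$. We seek $\hat\lambda$ such that
$$E_v(\hat\beta(\hat\lambda))\le\min_{\lambda\in[\lambda_{\min},\lambda_{\max}]}E_v(\hat\beta(\lambda))+\epsilon_v. \tag{4}$$
The natural measure of precision is
$$H_v=\frac{\|X'\|\sqrt{F/\lambda_{\min}}}{\epsilon_v}.$$
Their reduction asks for a training accuracy proportional to $\epsilon_v^2$, so a grid of size $\epsilon^{-1/2}$ costs order $H_v$ solves. We apply the same reduction to the interpolated path.

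**Proposition 4 (Safe selection).** Run Algorithm 1 with $\epsilon_t=2^t\lambda_{\min}\epsilon_v^2/(8\|X'\|^2)$, and let $\hat\lambda$ minimize $E_v(\bar\beta(\lambda))$. Then (4) holds, and the number of solves is $\lesssim L+H_v^{2/(1+r)}$.

For the converse, consider algorithms that know $y,X',y'$ and access $X$ through an exact solver. A query $\lambda>0$ returns $\hat\beta(\lambda)$ and $X\hat\beta(\lambda)$. By (2), this also determines $\hat\zeta(\lambda)$ and $X^\top\hat\zeta(\lambda)$, so both safe grid search and Algorithm 1 can be run in this model.

**Proposition 5 (Selection lower bound).** Let $H_v\ge C$. Every deterministic adaptive algorithm that guarantees (4) makes at least $cH_v^{2/(1+r)}$ queries on some instance, already for $L=1$.

## 5 Conclusion

For power models, the worst-case gain from interpolation is determined by the single index $\min\{d,d',q,q'\}$, and higher-order linear schemes gain nothing further. For ridge logistic regression, the grid search exponents are already optimal. Our bounds count knots and solves, not arithmetic operations. Randomized selection with a positive failure probability, and representations that combine stored vectors nonlinearly, are not covered.

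## 6 Appendix

### 6.1 Useful scalar inequalities

Put
$$\Gamma_s(a,b)=\frac{|a|^s}{s}+\frac{|b|^{s'}}{s'}-ab,\qquad \vartheta(a,b)=\frac{(a-b)^2}{|a|+|b|},\quad\vartheta(0,0)=0.$$
Parts (i) and (ii) below are standard; see Diening & Ettwein (2008) for such equivalences.

**Lemma 4.** Let $s\in\{d,d',q,q'\}$ and $\theta\in[0,1]$.

(i) $\kappa_s(W_s(a)-W_s(b))^2\le(a-b)(\varphi_s(a)-\varphi_s(b))$.

(ii) $\Gamma_s(a,b)\asymp(W_s(a)-W_{s'}(b))^2$.

(iii) $|W_s((1-\theta)a+\theta b)-(1-\theta)W_s(a)-\theta W_s(b)|\lesssim\mathbf 1_{s\ne2}\,\vartheta(W_s(a),W_s(b))$.

(iv) $\vartheta$ is 3-Lipschitz in each argument.

(v) If $w$ is Lipschitz on $I=[\lambda_1,\lambda_2]$ and $h=|I|$, then $\vartheta(w(\lambda_1),w(\lambda_2))^2\lesssim h\int_IR_h[w]$.

*Proof.* Since $\kappa_s(W_s')^2=\varphi_s'$, part (i) is Cauchy–Schwarz.

For (ii), write $b=\varphi_s(\tilde a)$, so that $W_{s'}(b)=W_s(\tilde a)$. Both sides are continuous and homogeneous of degree $s$ in $(a,\tilde a)$, and positive off the diagonal. Near a nonzero diagonal point both are comparable to $(a-\tilde a)^2$. Compactness of the unit circle gives the claim.

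Part (iii) is trivial for $s=2$. Otherwise the same argument applies: both sides have degree $s/2$, and near a nonzero diagonal point the left side is $O((a-b)^2)$ uniformly in $\theta$, while the right side is comparable to $(a-b)^2$. Part (iv) follows by differentiation.

For (v), let $\rho=\max_i|w(\lambda_i)|$ and $\delta=|w(\lambda_1)-w(\lambda_2)|\le2\rho$. We may assume $\delta>0$. Start from an endpoint where $|w|=\rho$ and stop when $w$ has first moved by $\delta/4$. On this subinterval, $\rho/2\le|w|\le3\rho/2$ and $\int|w'|\ge\delta/4$. Its subset $E$ where $h|w'|\ge\delta/8$ therefore satisfies $\int_E|w'|\ge\delta/8$, so $h\int_E(w')^2\ge\delta^2/64$. On $E$ the minimum defining $R_h[w]$ is at least $(\delta/(12\rho))^2$. Hence $h\int_IR_h[w]\ge\delta^4/(96\rho)^2$, while $\vartheta\le\delta^2/\rho$. ∎

### 6.2 Proof of the averaged inequality (Lemma 2)

**The kernel.** Let $p_t$ be the symmetric stable density with Fourier transform $e^{-t|\xi|^\alpha}$, where $0<\alpha<1$. We use two classical facts. First (Blumenthal & Getoor, 1960),
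$$p_t*p_{t'}=p_{t+t'},\qquad p_t(x)=t^{-1/\alpha}p_1(t^{-1/\alpha}x),\qquad p_1(x)\asymp\min\{1,|x|^{-1-\alpha}\}.$$
Second, the Linnik probability density $J=\int_0^\infty e^{-t}p_t\,dt$ has the representation (Kotz et al., 1995)
$$J(x)=\int_0^\infty e^{-t|x|}\sigma(t)\,dt,\qquad\sigma(t)=\frac{\sin(\pi\alpha/2)}{\pi}\,\frac{t^\alpha}{1+2t^\alpha\cos(\pi\alpha/2)+t^{2\alpha}}.$$

Differentiation gives $|t\sigma'/\sigma|\le\alpha$, so $0\le(t\sigma)'\lesssim t^\alpha$. For $\ell>0$ define
$$K(\ell)=-\ell J'(\ell)=\int_0^\infty e^{-t\ell}(t\sigma(t))'\,dt,\qquad k=K''.$$
Then $K$ is positive, decreasing and convex, and $0\le k(\ell)\lesssim\ell^{-3-\alpha}$. Integrating the exponential representations gives
$$K(\ell)=\int_\ell^\infty(x-\ell)k(x)\,dx,\qquad\int_z^\infty K(\ell)\frac{d\ell}\ell=J(z), \tag{5}$$
and $\int_0^\infty\ell^2k=2\int_0^\infty K=2\int_0^\infty J=1$.

**Reductions.** Rescaling the interval reduces the lemma to $h=1$. If $s\le2$, set $u=a$. If $s>2$, set $u=\varphi_s(a)$ and replace $s$ by $s'$; this changes neither $w$, nor $\kappa_s$, nor the product of increments. We now have $r\le s\le2$, and $u=\operatorname{sign}(w)|w|^{2/s}$ is Lipschitz. Let $m(x)=\varphi_s'(x)=(s-1)|x|^{s-2}$.

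**Counting crossings.** We first show
$$\iint_{\lambda<\mu}k(\mu-\lambda)\,\Delta u\,\Delta\varphi_s(u)\le\int_{\{u'\ne0\}}(u')^2\int_{\mathbb R}m(u+|u'|z)J(z)\,dz\,d\lambda. \tag{6}$$
The argument estimates pairs of points separated by two levels, in the spirit of Nguyen (2006).

For $u_1<u_2$,
$$(u_2-u_1)(\varphi_s(u_2)-\varphi_s(u_1))=\iint_{u_1<a<b<u_2}(m(a)+m(b))\,da\,db.$$
The left side of (6) thus equals $\iint_{a<b}(m(a)+m(b))\mathcal N(a,b)\,da\,db$. Here $\mathcal N(a,b)$ is the integral of $k(\mu-\lambda)$ over pairs $\lambda<\mu$ at which one value of $u$ is below $a$ and the other is above $b$.

Call a component of $\{a<u<b\}$ a *crossing* if $u$ takes both values $a$ and $b$ at its endpoints. Every pair counted by $\mathcal N(a,b)$ encloses a crossing. By (5), the pairs enclosing a given crossing $Z$ contribute at most $K(|Z|)$.

Let $V=\int_Z|u'|\ge b-a$. Under the probability measure $|u'|\,d\lambda/V$ on $Z$, the mean of $(b-a)/|u'|$ is at most $|Z|$. Since $K$ is decreasing and convex, Jensen's inequality gives
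$$K(|Z|)\le\frac1{b-a}\int_Z|u'|\,K\!\left(\frac{b-a}{|u'|}\right)d\lambda,$$
with integrand zero where $u'=0$. The crossings are disjoint, so the same expression integrated over $\{a<u<b\}$ bounds $\mathcal N(a,b)$.

Now exchange the integrals and fix $\lambda$ with $u'\ne0$. In the term containing $m(a)$, formula (5) gives
$$\int_{b>u}K\!\left(\frac{b-a}{|u'|}\right)\frac{db}{b-a}=J\!\left(\frac{u-a}{|u'|}\right).$$
The term containing $m(b)$ is symmetric. Together they contribute $|u'|\int_{\mathbb R}m(a)J((u-a)/|u'|)\,da$, which proves (6). If $s=2$, then $m\equiv1$ and the lemma follows.

**The gain for $s<2$.** Put $\gamma=s-1\in[\alpha,1)$. For $x\ne0$ and $0<t_0\le\infty$, a change of variables gives
$$\int_0^{t_0}t^{\gamma/\alpha-1}p_t(x)\,dt=\alpha|x|^{\gamma-1}\int_{|x|t_0^{-1/\alpha}}^\infty z^{-\gamma}p_1(z)\,dz. \tag{7}$$
In particular, $m=c_0\int_0^\infty t^{\gamma/\alpha-1}p_t\,dt$ for some $c_0>0$. The weight $t^{\gamma/\alpha-1}$ is nondecreasing, so the semigroup property yields
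$$J*m\le c_0\int_0^\infty t^{\gamma/\alpha-1}(1-e^{-t})p_t\,dt.$$
Subtract this from $m$ and apply (7) with $t_0=1$. Since $\gamma+\alpha<2$,
$$m(x)-(J*m)(x)\gtrsim m(x)\min\{1,|x|^{-\gamma-\alpha}\}\ge m(x)\min\{1,x^{-2}\}.$$
By homogeneity, the inner integral in (6) is at most $m(u)\big(1-c\min\{1,(u'/u)^2\}\big)$ where $u\ne0$. There we also have $(u')^2m(u)=\kappa_s(w')^2$ and $|u'/u|\ge|w'/w|$. Both derivatives vanish almost everywhere on $\{u=0\}$. This proves the lemma. ∎

### 6.3 Proof of the bounds on the interpolation error

**Proof of Lemma 1.** Write $v_\lambda=\varphi_q(\hat\beta(\lambda))$. By (2), $S_f=-\langle\Delta\hat\beta,\mu v_\mu-\lambda v_\lambda\rangle$. Hence
$$S_f+\lambda S_\Omega=-(\mu-\lambda)\langle\Delta\hat\beta,v_\mu\rangle,\qquad S_f+\mu S_\Omega=-(\mu-\lambda)\langle\Delta\hat\beta,v_\lambda\rangle.$$
Convexity of $\Omega$ gives (3), and in particular $\Omega_\mu\le\Omega_\lambda\le A$. Since $\Omega(\beta)=\|W_q(\beta)\|^2/q$, Lemma 4(i) and (3) imply
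$$\Omega_\lambda-\Omega_\mu\lesssim\sqrt{AS_\Omega}\le\sqrt{A(\mu-\lambda)(\Omega_\lambda-\Omega_\mu)}.$$
This is the Lipschitz bound on $\Omega_\lambda$. Inserting it in (3) and using Lemma 4(i) again gives the bound on $\Delta\mathbf w$. ∎

**Proof of Lemma 3.** Let $g=-d\Omega_\lambda/d\lambda$, so that $0\le g\lesssim A$ almost everywhere. Lemma 4(i) and the first inequality in (3) give, almost everywhere,
$$\kappa_d\|\mathbf w_f'\|^2+\lambda\kappa_q\|\mathbf w_\Omega'\|^2\le g.$$
Consider
$$\mathcal I=\iint_{1\le\lambda<\mu\le2}k_h(\mu-\lambda)(S_f+\lambda S_\Omega)\,d\lambda\,d\mu.$$
Apply Lemma 2 to each entry on $[1,2]$. To handle the weight $\lambda=1+\int_1^2\mathbf 1_{t\le\lambda}\,dt$, also apply it to the penalty entries on $[t,2]$, discard the negative terms there, and integrate in $t$. We obtain
$$\mathcal I\le\int_1^2g-c\int_1^2R_h. \tag{8}$$

For $\mu=\lambda+\ell$ we have $\lambda/\mu\ge1-\ell$, so the second inequality in (3) gives
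$$S_f+\lambda S_\Omega\ge(1-\ell)\,\ell\int_\lambda^{\lambda+\ell}g.$$
Moreover, $\int_1^{2-\ell}\int_\lambda^{\lambda+\ell}g\ge\ell\big(\int_1^2g-2\ell\|g\|_\infty\big)$. For fixed $\ell$, the integral of $S_f+\lambda S_\Omega$ over $\lambda$ is therefore at least
$$\ell^2\Big(\int_1^2g-CA\min\{\ell,1\}\Big).$$
This also holds for $\ell>1$, when the domain is empty. Since $\int\ell^2k_h=1$ and $\ell^2k_h(\ell)\lesssim h^\alpha\ell^{-1-\alpha}$ with $0<\alpha<1$, we get $\mathcal I\ge\int_1^2g-CAh^\alpha$. Comparison with (8) concludes. ∎

**Proof of Proposition 1.** Normalize $\lambda_0=1$. Let $I=[\lambda_1,\lambda_2]$ have computed pairs $(\beta_i,\zeta_i)$, $i=1,2$, and let $\lambda=(1-\theta)\lambda_1+\theta\lambda_2$.

*Power model.* The gap separates as
$$\mathcal G_\lambda(\beta,\zeta)=\sum_j\Gamma_d\big((X\beta-y)_j,\zeta_j\big)+\lambda\sum_j\Gamma_q\big(\beta_j,-(X^\top\zeta)_j/\lambda\big).$$
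For a term with exponent $s$, let $(a_i,b_i)$ be its computed arguments at $\lambda_i$, and let $w_i$ be the corresponding entry of $\mathbf w(\lambda_i)$. Set
$$\delta=\sum_{i=1}^2\big(|W_s(a_i)-w_i|+|W_{s'}(b_i)-w_i|\big).$$
Replacing either member of a computed pair by the exact optimum cannot increase its gap. Lemma 4(ii) therefore gives $\sum\delta^2\lesssim\epsilon_c$, the sum being over all terms.

At $\lambda$, the arguments of this term are
$$a=(1-\theta)a_1+\theta a_2,\qquad b=(1-\tilde\theta)b_1+\tilde\theta b_2,$$
where $\tilde\theta=\theta$ for loss terms and $\tilde\theta=\theta\lambda_2/\lambda\in[0,1]$ for penalty terms. In both cases $|\theta-\tilde\theta|\le h$. Lemma 4(iii) and (iv) give
$$|W_s(a)-W_{s'}(b)|\lesssim\delta+\mathbf 1_{s\ne2}\,\vartheta(w_1,w_2)+h|w_1-w_2|.$$
Square and sum, using Lemma 4(ii), Lemma 4(v) and Lemma 1. This gives $\mathcal G(I)\lesssim\epsilon_c+E_I$ with
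$$E_I=h\int_IR_h+Ah^4.$$
By Lemma 3, $\sum_IE_I\lesssim Ah^r$.

*Logistic model.* The function $-D_\lambda(\zeta)$ is jointly convex in $(\lambda,\zeta)$. Together with convexity of $P_\lambda$, this gives
$$\mathcal G_\lambda(\bar\beta,\bar\zeta)\le\epsilon_c+\theta(1-\theta)h\big(\Omega(\beta_1)-\Omega(\beta_2)\big).$$
Strong convexity gives $\|\beta_i-\hat\beta(\lambda_i)\|^2\le2\epsilon_c$, so $|\Omega(\beta_i)-\Omega_{\lambda_i}|\lesssim\sqrt{A\epsilon_c}+\epsilon_c$. By Lemma 1, $\mathcal G(I)\lesssim\epsilon_c+Ah^2$. Take $E_I=Ah^2$. ∎

### 6.4 Proof of the lower bound (Proposition 2)

The construction makes a fixed profile travel across order $N$ coordinates as $\lambda$ goes from 1 to 2. Traveling profiles are a known obstruction to linear model reduction (Greif & Urban, 2019). We need to produce one inside Problem (1), at the right scale.

Fix an integer $N\ge4$ and put $M=N^{1+r}$. In the power model, choose $s\in\{d,q\}$ with $\min\{s,s'\}=r$, and set
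$$\psi(t)=|t|^s/s,\qquad\chi(t)=|1-t|^d/d,\qquad B=N^{\min\{1,1/(s-1)\}}.$$
Let $\omega(\lambda)=1$ if $s=d$, and $\omega(\lambda)=\lambda$ otherwise. In the logistic model, set
$$\chi(t)=\log(1+e^{-t}),\qquad\psi(t)=\chi(t)+\chi(-t),\qquad B=N,\qquad\omega\equiv1.$$
In all cases $\psi'$ is continuous, odd and increasing, and it is strictly convex or strictly concave on $[0,\infty)$. For each fixed $t>0$, with constants depending also on $t$,
$$N\psi(tB)\lesssim M,\qquad tB+\psi'(tB)\asymp N. \tag{9}$$

**Step 1: a planar path that turns.** For $b>0$, let $\tau^\circ(\lambda)\in\mathbb R^2$ minimize
$$Q_\lambda(\tau)=\chi(b\tau_1)+\chi(2b\tau_2)+\tfrac\lambda q\|\tau\|^q.$$
Both coordinates are positive, because $\chi'<0$ on $(-\infty,0]$. Stationarity gives
$$\tau_2/\tau_1=2\chi'(2b\tau_2)/\chi'(b\tau_1).$$
This ratio tends to 2 as $\lambda\to\infty$. It never equals 2, since that would force $2\tau_2=\tau_1$. It therefore differs at some pair $\lambda,2\lambda$. Changing $b$ rescales $\lambda$, so we can fix $b$ such that $\tau^\circ(1)$ and $\tau^\circ(2)$ are linearly independent. Let $l$ be the linear form with
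$$l(\tau^\circ(1))=7\tau_1^\circ(1),\qquad l(\tau^\circ(2))=-7\tau_1^\circ(2).$$

**Step 2: the objective.** Index $\mathbb R^{2N+1}$ by $-N\le i\le N$, and let $\mathcal A$ be the plane of affine sequences. For $z=(\tau,\xi)\in\mathbb R^2\times\mathcal A^\perp$ and $\eta>0$, define
$$u_i(z)=B\big(l(\tau)+\tau_1i/N\big)+\sqrt M\,\xi_i,$$
$$G_\lambda(z)=\chi(b\tau_1)+\chi(2b\tau_2)+\frac\lambda q\|z\|^q+\frac{\eta\,\omega(\lambda)}M\sum_i\psi(u_i(z)).$$
The minimizer $z(\lambda)=(\tau(\lambda),\xi(\lambda))$ is unique and continuous on $[1,2]$.

We have $G_\lambda(\tau,\xi)\ge Q_\lambda(\tau)$. By (9), $G_\lambda(\tau^\circ(\lambda),0)\le\min Q_\lambda+C\eta$. Thus $\tau(\lambda)$ minimizes $Q_\lambda$ up to $C\eta$. By compactness, $\tau(\lambda)\to\tau^\circ(\lambda)$ as $\eta\to0$, uniformly in $N$ and $\lambda\in[1,2]$. Fix $\eta$ independently of $N$, with $1/\eta$ an integer, so small that
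$$\tau_1(\lambda)\asymp1,\qquad l(\tau(1))>6\tau_1(1),\qquad l(\tau(2))<-6\tau_1(2). \tag{10}$$
Since $\min G_\lambda\lesssim1$, we also have $\|z(\lambda)\|\asymp1$.

**Step 3: the traveling profile.** Let $u=u(z(\lambda))$. Stationarity in $\xi$ reads
$$au+\psi'(u)\in\mathcal A,\qquad a=\frac{\lambda\|z(\lambda)\|^{q-2}}{\eta\,\omega(\lambda)}\asymp1.$$
Because $\xi\perp\mathcal A$,
$$\sum_iu_i=(2N+1)B\,l(\tau),\qquad\sum_i\frac iNu_i=(2N+1)B\,\tau_1\frac{N+1}{3N}. \tag{11}$$
Let $U_a$ be the inverse of $t\mapsto at+\psi'(t)$. The second sum in (11) is positive, so the affine sequence $au+\psi'(u)$ has positive slope. Hence
$$u_i=U_a(\nu(i-x)),$$
where $\nu>0$ and $x$ depend continuously on $\lambda$. Pairing $i$ with $-i$ shows that $\sum_iu_i$ has the sign of $-x$.

We claim that
$$|x|\le N/2\quad\Longrightarrow\quad\tfrac18\|u\|_1\le\sum_i\frac iNu_i\le\|u\|_1. \tag{12}$$
The upper bound is clear. For the lower bound, assume $x\ge0$ by symmetry. The sequence $u$ is increasing and $u_i\ge0$ for $i\ge N/2$, so
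$$\sum_i\frac iNu_i=\sum_{i>0}\frac iN(u_i-u_{-i})\ge\frac12\sum_{i\ge N/2}|u_{-i}|.$$
For $i\ge0$, the quantity $|u_{-i}|$ increases with $i$ and dominates $|u_i|$. Thus $\|u\|_1\le4\sum_{i\ge N/2}|u_{-i}|$, which proves (12).

By (11) and (12), $|x|\le N/2$ implies $|l(\tau)|\le\frac{16}3\tau_1$. So (10) forces $x(1)<-N/2$ and $x(2)>N/2$. For every $j$ in
$$\mathcal J=\{j\in\mathbb Z:|j|\le N/2\}$$
there is therefore $\lambda_j\in[1,2]$ with $x(\lambda_j)=j$. At this parameter $\|u\|_1\asymp NB$ by (10)–(12), and
$$\tfrac N2\,U_a(\nu N/2)\le\|u\|_1\le(2N+1)\,U_a(3\nu N/2).$$
Applying the inverse of $U_a$ and using (9) gives $\nu\asymp1$.

**Step 4: a rank bound.** Define a linear map $\mathcal T$ into $\mathbb R^{\mathcal J}$ by
$$(\mathcal Tz)_i=u_{i+2}(z)-2u_{i+1}(z)+u_i(z).$$
Second differences annihilate $\mathcal A$, so $\|\mathcal T\|\le4\sqrt M$.

The function $U_a$ vanishes at zero and is strictly convex or strictly concave on $[0,\infty)$. At the parameters $\lambda_j$, the pair $(a,\nu)$ stays in a fixed compact subset of $(0,\infty)^2$. Consequently
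$$|(\mathcal Tz(\lambda_j))_j|=|U_a(2\nu)-2U_a(\nu)|\ge c_1.$$
The first differences of $u$ lie in $[0,\nu/a]$ and are monotone on each side of $j$, and the two adjacent to $j$ are equal. Hence $\|\mathcal Tz(\lambda_j)\|_1\le2\nu/a\lesssim1$.

Suppose a subspace $\mathcal W$ contains, for each $j\in\mathcal J$, a point $z_j$ with
$$\|z_j-z(\lambda_j)\|\le\delta_N:=\frac{c_1}{8\sqrt M}.$$
For suitable signs, the square matrix $Y$ with columns $\pm\mathcal Tz_j$ has diagonal entries at least $c_1/2$ and column norms $\lesssim1$. Since $|\mathcal J|\ge N$, the standard trace bound on the rank (see Alon, 2009) gives
$$\dim\mathcal W\ge\operatorname{rank}Y\ge\frac{(\operatorname{tr}Y)^2}{\|Y\|_{\mathrm{Frob}}^2}\gtrsim N. \tag{13}$$

The function $\|\cdot\|^q$ is strongly convex, with modulus $\gtrsim1$, on the ball of radius $\|z(\lambda)\|/2$ around $z(\lambda)$. The other terms of $G_\lambda$ are convex, so
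$$G_\lambda(z)-\min G_\lambda\gtrsim\min\{1,\|z-z(\lambda)\|^2\}.$$
Thus, for a small $c_2\le1$, bound (13) holds for every subspace containing a $(c_2/M)$-minimizer of each $G_\lambda$.

**Step 5: realization as Problem (1).**

*Power model with $q=2$.* Here $s=d$, and $G_\lambda$ already has the form (1) in orthonormal coordinates. Two responses equal 1 and the others vanish, so $F=2/d$.

*Logistic model.* Let $n_0=M/\eta$, an integer, and put $\beta=\sqrt{n_0}\,z$. Then $n_0G_\lambda$ has the form (1). The two observations defining the $\chi$ terms are each repeated $n_0$ times with label 1, and each linear form $u_i$ appears once with each label. We have $F=(2n_0+4N+2)\log2\asymp n_0$.

*Power model with $q\ne2$.* The quantity $\|z\|^q$ is a constant multiple of the spherical average of $|\langle\cdot,z\rangle|^q$. For any $\iota>0$, a Riemann sum therefore gives a matrix $Z_0$ with
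$$\|z\|^q\le\|Z_0z\|_q^q\le(1+\iota)\|z\|^q.$$
Replace $\|z\|^q$ by $\|Z_0z\|_q^q$ in $G_\lambda$. Group the $\psi$ terms with the loss if $s=d$, and with the penalty otherwise. This gives
$$\tilde G_\lambda(z)=\tfrac1d\|y_0-X_0z\|_d^d+\tfrac\lambda q\|Zz\|_q^q,\qquad G_\lambda\le\tilde G_\lambda\le(1+\iota)G_\lambda.$$
For a large $\Lambda$ and $\beta=(v,v')$, consider
$$P_\lambda(\beta)=\tfrac1d\|y_0-\Lambda X_0v\|_d^d+\tfrac1d\|\Lambda(\Lambda Zv-v')\|_d^d+\tfrac\lambda q\big(\|v\|_q^q+\|v'\|_q^q\big).$$
This has the form (1), with $F=2/d$.

Choosing $\beta=(z(\lambda)/\Lambda,Zz(\lambda))$ shows that $\min P_\lambda\le(1+\iota)\min G_\lambda+o(1)$ as $\Lambda\to\infty$. Conversely, on $\{P_\lambda\le F+1\}$ the vector $v'$ is bounded and $\Lambda Zv-v'=O(1/\Lambda)$, so $G_\lambda(\Lambda v)\le P_\lambda(\beta)+o(1)$. For fixed $N$ and $\iota$, both estimates are uniform in $\lambda\in[1,2]$. Take $\iota$ small and then $\Lambda$ large. The linear map $\beta\mapsto\Lambda v$ then sends $c_2/(2M)$-solutions of $P_\lambda$ to $(c_2/M)$-minimizers of $G_\lambda$, and it cannot increase dimension.

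Finally, take $N=\lfloor(c_3H)^{1/(1+r)}\rfloor$ with $c_3$ small. In each case, an $(F/H)$-solution corresponds to a $(c_2/M)$-minimizer of $G_\lambda$. When $q=2$, distance $\sqrt{F/H}$ in $\beta$ corresponds to distance at most $\delta_N$ in $z$. Bound (13) proves both assertions on $[1,2]$, and the rescaling of Section 3.1 transfers them to $[\lambda_{\min},2\lambda_{\min}]$. ∎

### 6.5 Proof of the complexity bounds

**Proof of Proposition 3.** Put $\lambda_t=2^t\lambda_{\min}$ and $A_t=\lambda_t\Omega(\hat\beta(\lambda_t))$. We count bisections level by level, as is classical in adaptive approximation (Birman & Solomyak, 1967).

By Proposition 1, a bisected cell in $O_t$ has $E_I\ge\epsilon_t/(2C_1)$. The number of bisected cells of length $h\lambda_t$ is therefore at most
$$\min\{1/h,\;CA_th^r/\epsilon_t\}.$$
There are none if $A_t=0$. Otherwise, sum over dyadic $h$, using the first bound for $h\ge(\epsilon_t/A_t)^{1/(1+r)}$ and the second below this value. Both sums are geometric. The algorithm thus terminates, and its number of knots is at most
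$$L+1+C\sum_{t<L}(A_t/\epsilon_t)^{1/(1+r)}. \tag{14}$$

Let $V(\lambda)=\min P_\lambda\in[0,F]$. Evaluating $P_{\lambda_t/2}$ at $\hat\beta(\lambda_t)$ gives $A_t\le2(V(\lambda_t)-V(\lambda_t/2))$. Hence $\sum_tA_t\le2F$, and Hölder's inequality in (14) finishes the proof. ∎

**Proof of Theorem 1.** The upper bound is Proposition 3.

For the lower bound, take $L$ copies of the instance of Proposition 2 with parameter $H/L$, and rescale copy $t$ to the interval $O_t$. Combine them in a block-diagonal design. If one copy has $f(0)=F_0$, then $F=LF_0$ and $\epsilon=F/H=F_0/(H/L)$.

An $\epsilon$-solution of the combined problem restricts to an $\epsilon$-solution of every block. On $O_t$, an interpolated path lies in the span of its values at the two endpoints and at the interior knots. It therefore has at least $c(H/L)^{1/(1+r)}-2$ knots inside $O_t$. Summing over $t$ proves the claim when $H\ge CL$. ∎

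### 6.6 Proof of the validation bounds

**Proof of Proposition 4.** For $\lambda\in O_t$, strong convexity gives
$$\|\bar\beta(\lambda)-\hat\beta(\lambda)\|\le\sqrt{2\epsilon_t/\lambda}\le\frac{\epsilon_v}{2\|X'\|}.$$
The two validation curves therefore differ by at most $\epsilon_v/2$, which implies (4). Since $A_t\le F$, we have $A_t/\epsilon_t\le8\cdot2^{-t}H_v^2$. The sum in (14) is then $\lesssim H_v^{2/(1+r)}$. ∎

**Proof of Proposition 5.** We use a rotation argument in the manner of Nemirovski & Yudin (1983). Take the instance of Proposition 2 with $H=H_v^2$, and append a zero column to its design. Call the result $X$. Every solution has last coordinate zero. Let $\mathbf e$ be the last basis vector and set
$$X'=\mathbf e^\top,\qquad y'=\sqrt{2F/\lambda_{\min}}.$$
Then $\epsilon_v=\sqrt{F/(H\lambda_{\min})}$, and $\|\hat\beta(\lambda)\|\le y'$ on the parameter range.

Run the algorithm on this instance. Suppose it makes $T$ queries and returns $\hat\lambda$. Let $\mathcal W$ be the span of the queried solutions and $\hat\beta(\hat\lambda)$. If $T+1<cH^{1/(1+r)}$, Proposition 2 provides $\lambda^*$ such that the component $v$ of $\hat\beta(\lambda^*)$ orthogonal to $\mathcal W$ has $\|v\|>\epsilon_v$.

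Both $v/\|v\|$ and $\mathbf e$ are orthogonal to $\mathcal W$, so the reflection $O$ exchanging them fixes $\mathcal W$ pointwise. The ridge penalty is invariant under $O$. The design $XO^\top$ therefore has solutions $O\hat\beta(\lambda)$ and the same fitted values as $X$. Every query receives the same answer, and the algorithm again returns $\hat\lambda$.

On this second instance, the validation error is $y'$ at $\hat\lambda$ and $y'-\|v\|<y'-\epsilon_v$ at $\lambda^*$. This contradicts (4). Hence $T\gtrsim H_v^{2/(1+r)}$. ∎
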